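# A Square-Root Law for Evaluating the Convex Triangle Proximal Operator in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix splitting method of Yuan, Zheng and Ghanem minimizes a convex quadratic plus a separable term by iterating the triangle proximal operator. This operator is a nonlinear Gauss–Seidel sweep, evaluated by a sequential loop. We ask how much of the loop can be removed.

Suppose that the separable term is convex and that the Hessian has $p$ diagonal blocks, each equal to the identity. Let its strictly triangular part have norm at most $\ell$, where $\ell\ge22$, and let $\delta\in(0,3]$ be the descent constant of the method. We show that evaluating one sweep to relative accuracy $\varepsilon\le1/p$ takes
$$\Theta\Big(\min\Big\{p,\ \sqrt{\tfrac p\delta\ln\tfrac1\varepsilon},\ \tfrac\ell\delta\ln\tfrac1\varepsilon\Big\}\Big)$$
rounds of simultaneous proximal evaluations. The upper bound holds for all block sizes, including scalars. The lower bound is unconditional and covers randomized algorithms with polynomially many queries per round. It uses high-dimensional blocks given by an oracle.

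For explicit problems with only nonnegativity constraints, we prove a conditional counterpart. No polynomial-work algorithm lowers the exponent of $p$ or $\ell$, unless every Boolean circuit with $S$ gates can be evaluated in depth $S^{1-\Omega(1)}$ and quasi-polynomial size.

## 1. Introduction

We consider the composite problem
$$\min_x\ \tfrac12x^TAx+b^Tx+h(x),\qquad h(x)=\sum_jh_j(x_j),\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite. Nonnegative least squares and sparse coding are standard examples.

The Matrix Splitting Method (MSM) of Yuan, Zheng and Ghanem [1, 2] writes $A=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular. For $\omega\in(0,2)$ and $\theta\ge0$, it sets $B=L+(D+\theta I)/\omega$. It then iterates the *triangle proximal operator* $\mathcal T$, where $z=\mathcal T(x)$ solves
$$0\in Bz+u+\partial h(z),\qquad u=b+(A-B)x.\tag{2}$$

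Forward substitution solves (2) with the operation count of a matrix–vector product, which is why [1] regards a sweep and a proximal gradient step as equally expensive. The two differ in parallel. A proximal gradient step treats all coordinates at once, whereas the sweep is a loop. This loop is the one part of MSM that its authors had to move from MATLAB to C, and they propose speeding it up for sparse $A$ as future work. We determine how far its sequential length can be reduced.

When $h=0$, the sweep is a linear solve and has polylogarithmic depth [3]. For general $h$, the standard approach is level scheduling [4], which updates uncoupled coordinates together and takes one round for each of $p$ levels. Fixed-point and Newton methods for nonlinear recurrences have the same worst-case guarantee [5], with much better results for strictly contracting systems [6]. Hardness results are known for unrestricted nonlinear recurrences [7]. A convex sweep lies between these cases, since its steps are nonexpansive on the least-squares residual but need not contract. For nonnegativity constraints, (2) is a monotone complementarity problem, so interior-point methods solve it in $O(\sqrt n)$ iterations per digit [8]. We know of no earlier $o(p)$ bound for general convex sweeps, and of no matching lower bound.

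Our proofs use several existing ideas.

- **Upper bound.** The algorithm is Peaceman–Rachford splitting [9], whose rate under strong monotonicity and cocoercivity is known [10] and which has been used to evaluate implicit networks [11]. Exponentially weighted norms are classical for Picard iteration. We show that such weights make $B$ cocoercive. The result is a nonlinear counterpart of approximating $t^p$ in degree $O(\sqrt{p\ln(1/\varepsilon)})$ [12].
- **Oracle lower bound.** We hide a chain of random directions, as in lower bounds for minimization [13, 14, 15]. We turn a vector by many small projections, as in [16].
- **Conditional lower bound.** We start from the sum-check technique [17] and its use in games and linear programs [18, 19]. We claim no novelty for the hardness of linear feasibility itself. The new step is to carry it into a single sweep without polynomial loss.

**Contributions.** Under the assumptions listed below, we obtain the following results.

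**(a)** Every convex sweep can be evaluated in $O(\Xi)$ rounds, where $\Xi$ is defined in (4). A round consists of one ordinary proximal step and multiplication by fixed matrices (Theorem 1).

**(b)** For high-dimensional blocks given by an oracle, and $\ell\ge22$, this is optimal up to an absolute constant, jointly in $p,\ell,\delta,\varepsilon$ (Theorem 2).

**(c)** For coordinatewise nonnegativity constraints, the exponents of $p$ and $\ell$ are optimal unless all circuits admit a polynomial parallel speed-up at quasi-polynomial size (Theorem 3).

**Notation.** Norms are Euclidean or spectral, and $P_C$ is the projection onto $C$. We write $\operatorname{prox}_{\alpha h}(y)=\arg\min_z\frac12\|z-y\|^2+\alpha h(z)$.

The variable has at most $p\ge3$ consecutive blocks, the diagonal blocks of $A$ are identities, and each $h_j$ is closed, proper and convex. In the scalar setting of [1] with unit diagonal, one may take $p=n$. One may also take $p$ to be the length of the longest increasing chain of coordinates in which consecutive members are coupled. Indeed, sorting coordinates by the longest chain ending at them preserves the order of every coupled pair, and hence preserves $\mathcal T$. Section 4.3 treats other diagonals.

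The descent constant of [1, Theorem 1] is $\delta=(2\theta+2-\omega)/\omega$. Thus $B=L+\beta I$ with $\beta=(1+\delta)/2$, and forward substitution reads
$$z_j=\operatorname{prox}_{h_j/\beta}\big(-(u+Lz)_j/\beta\big),\qquad j=1,2,\dots\tag{3}$$
We assume $\delta\le3$. The experiments in [1] use parameters that give $\delta=1.02$ for unit diagonal.

Let $\ell\ge1$ be a bound on $\|L\|$. Every block of $A$ has norm at most $1$. Therefore $\|L\|\le s$ whenever $L$ has at most $s$ nonzero block diagonals, and in particular $\|L\|\le p-1$.

We call $\hat z$ an *$\varepsilon$-approximation* if $\|\hat z-\mathcal T(x)\|\le\varepsilon\|\mathcal T(x)-x\|$. For $0<\varepsilon\le1/p$, put
$$\lambda=\ln(1/\varepsilon),\qquad \Xi=\min\big\{p,\ \sqrt{p\lambda/\delta},\ \ell\lambda/\delta\big\}.\tag{4}$$
A *round* is a batch of queries $(j,\alpha,y)\mapsto\operatorname{prox}_{\alpha h_j}(y)$, with arbitrary $\alpha>0$ and $y$. The queries may depend on $A,b,x,\omega,\theta$ and on the answers from earlier rounds.

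## 2. Proposed Parallel Method

### 2.1. Computing the Triangle Proximal Operator

We solve (2) by separating its linear part from $h$. If $\Xi=p$, we simply use (3). Otherwise we use the following procedure.

> **Algorithm 1.** Parallel evaluation of $\mathcal T(x)$.
>
> 1. Set $\alpha=\max\{\sqrt{\lambda/(p\delta)},\,1/\ell\}$ and $y^0=x$.
> 2. For $k=0,1,\dots,\lceil45\Xi\rceil$, compute
> $$v^k=y^k-\alpha(By^k+u),\qquad z^k=\operatorname{prox}_{\alpha h}(v^k),$$
> $$y^{k+1}=(I+\alpha B)^{-1}(2z^k-v^k-\alpha u).$$
> 3. Output the last $z^k$.

Each iteration is one round, with one query per block.

### 2.2. Convergence Analysis

For $\tau\ge0$, let $\langle y,z\rangle_\tau=\sum_je^{-\tau j}\langle y_j,z_j\rangle$, with norm $\|\cdot\|_\tau$. The first lemma shows what is gained by discounting the later blocks.

**Lemma 1.** *For all $z$ and all $\tau\ge0$,*
$$2\langle z,Bz\rangle_\tau\ge\delta\|z\|_\tau^2+\tau\|Lz\|_\tau^2.$$

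*Proof.* Write $A=G^TG$ with block columns $G_j$, so that $G_j^TG_j=I$. Put $R_j=\sum_{i\le j}G_iz_i$ and $R_0=0$. Then $(Lz)_j=G_j^TR_{j-1}$, and
$$2\langle z_j,(Bz)_j\rangle=\|R_j\|^2-\|R_{j-1}\|^2+\delta\|z_j\|^2.$$
Multiply by $e^{-\tau j}$, sum by parts, and drop the nonnegative final term. This gives
$$2\langle z,Bz\rangle_\tau\ge\delta\|z\|_\tau^2+(e^\tau-1)\sum_je^{-\tau j}\|R_{j-1}\|^2.$$
Finally, $e^\tau-1\ge\tau$ and $\|R_{j-1}\|\ge\|(Lz)_j\|$. ∎

**Theorem 1.** (Upper Bound) *Under the assumptions of Section 1, an $\varepsilon$-approximation of $\mathcal T(x)$ can be computed in at most $45\Xi+2$ rounds, with one query per block in each round.*

*Proof.* We may assume $\Xi<p$. Then $\lambda\le p\delta$, since otherwise the last two terms in (4) would exceed $p$. Hence $\alpha\le1$ and $\Xi=\lambda/(\alpha\delta)$.

(i) *The linear step contracts.* If $\alpha=\sqrt{\lambda/(p\delta)}$, take $\tau=\lambda/p=\delta\alpha^2$. Otherwise take $\tau=0$, and note that $\alpha\|L\|\le1$. In both cases Lemma 1 gives
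$$2\langle z,Bz\rangle_\tau\ge\tfrac\delta2\big(\|z\|_\tau^2+\alpha^2\|Lz\|_\tau^2\big).$$
Since $\alpha\le1$ and $\beta\le2$,
$$E:=\|z\|_\tau^2+\alpha^2\|Bz\|_\tau^2\le9\big(\|z\|_\tau^2+\alpha^2\|Lz\|_\tau^2\big).$$
Thus $2\alpha\langle z,Bz\rangle_\tau\ge cE$ with $c=\alpha\delta/18$. We have $\|(I\pm\alpha B)z\|_\tau^2=E\pm2\alpha\langle z,Bz\rangle_\tau$ and $(1-c)/(1+c)\le e^{-2c}$. Therefore
$$\|(I-\alpha B)z\|_\tau\le e^{-c}\|(I+\alpha B)z\|_\tau.\tag{5}$$

(ii) *The nonlinear step does not expand.* Let $z^*=\mathcal T(x)$ and $v^*=z^*-\alpha(Bz^*+u)$. By (2), $z^*=\operatorname{prox}_{\alpha h}(v^*)$. The updates give
$$v^k-v^*=(I-\alpha B)(y^k-z^*),$$
$$(I+\alpha B)(y^{k+1}-z^*)=(2z^k-v^k)-(2z^*-v^*).$$
The maps $\operatorname{prox}_{\alpha h}$ and $2\operatorname{prox}_{\alpha h}-I$ act blockwise and are nonexpansive on each block. They are therefore nonexpansive in $\|\cdot\|_\tau$. With (5), we obtain
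$$\|z^k-z^*\|_\tau\le\|v^k-v^*\|_\tau\le e^{-ck}\|v^0-v^*\|_\tau.$$

(iii) *Removing the weights.* We have $e^{-\lambda/2}\|z\|\le\|z\|_\tau\le\|z\|$ and $\|I-\alpha B\|\le1+\|L\|\le p\le e^\lambda$. Hence
$$\|z^k-z^*\|\le e^{3\lambda/2-ck}\|x-z^*\|.$$
For $k\ge45\Xi$ we have $ck\ge5\lambda/2$, which proves the claim. ∎

We make two comments. **(1)** The inverse of $I+\alpha B$ is computed once, in arithmetic depth $O(\log^2n)$ [3], and serves every sweep. For box constraints and the $\ell_1$ norm, a sweep then has arithmetic depth $O(\Xi\log n)$. For dense $A$ and fixed $\delta$, this is $O(\sqrt{n\ln(1/\varepsilon)}\,\log n)$. **(2)** For dense $A$, the work per sweep grows by a factor of order $\Xi$. The theorem concerns depth, and we make no claim about running time in practice.

## 3. Lower Bounds

### 3.1. When h is Given by an Oracle

The hard sweep turns its residual through a sequence of hidden orthogonal directions. The next lemma makes a quarter turn in $m$ steps, with a loss of order $\delta/m$.

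**Lemma 2.** *Let $m\ge11$ and $\varphi=\pi/(2m)$. There is $\varrho\in(0,1)$ such that $\Delta=|1-\varrho e^{\mathrm i\varphi}|$ satisfies*
$$1-\varrho^2=2\delta\Delta^2,\qquad \varrho^m\ge e^{-6\delta/m},\qquad 1/m\le\Delta\le3/m.$$

*Proof.* Let $F(\varrho)=1-\varrho^2-2\delta|1-\varrho e^{\mathrm i\varphi}|^2$ and $a=2\delta\varphi^2\le1/8$. Clearly $F(1)<0$. For $\varrho\in[0,1]$ we have $|1-\varrho e^{\mathrm i\varphi}|^2\le(1-\varrho)^2+\varphi^2$, so
$$F(1-a)\ge a\big(1-(1+2\delta)a\big)\ge0.$$
Thus $F$ has a root $\varrho\in[1-a,1)$, and $\varrho^m\ge e^{-8ma/7}\ge e^{-6\delta/m}$. Moreover, $\Delta\ge\sin\varphi\ge1/m$ and $\Delta^2\le a/\delta=2\varphi^2\le9/m^2$. ∎

**Theorem 2.** (Unconditional Lower Bound) *Let $\ell\ge22$ and $N\ge1$. Consider a randomized algorithm with unlimited computation that uses fewer than $\lfloor\Xi/48\rfloor$ rounds of at most $N$ queries each. There is an instance satisfying the assumptions of Section 1, with blocks of dimension $O((p/\delta)^2\log(pN))$, on which it returns an $\varepsilon$-approximation of $\mathcal T(0)$ with probability at most $1/25$.*

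*Proof.* (i) *Parameters.* Put $K=\lfloor\Xi/48\rfloor$, which we may assume is positive, and
$$m=\max\{11,\lceil\delta\Xi/(4\lambda)\rceil\}.$$
Either $m=11$ or $m\le\delta\Xi/(2\lambda)$. In both cases, (4) gives $mK\le p$ and $2m\le\ell$. Take $\varrho$ and $\Delta$ from Lemma 2. Then
$$\Gamma:=\varrho^{mK}\ge e^{-6\delta K/m}\ge\sqrt\varepsilon.\tag{6}$$
Set $\kappa=\delta/(4m)<1/3$ and $d=\lceil2\kappa^{-2}\ln(100NK)\rceil$.

(ii) *The instance.* Let $E_0,\dots,E_K$ be orthogonal copies of $\mathbb R^d$. Fix a unit vector $v_0\in E_0$, and draw independent uniform unit vectors $v_t\in E_t$ for $t\ge1$.

There are $mK$ blocks. Block $j=(t-1)m+i$, with $1\le i\le m$, belongs to *layer* $t$ and has its variable in $E_{t-1}\oplus E_t$. Let $G_j$ be the inclusion of this space in $\bigoplus_sE_s$. Put
$$G=[G_1,\dots,G_{mK}],\qquad A=G^TG,\qquad b=-G^Tv_0.$$
These data do not depend on the random vectors. Only equal or adjacent layers are coupled, so $\|L\|\le2m\le\ell$.

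Define $r_0=v_0$ and
$$r_j=\varrho^j\big(\cos(i\varphi)\,v_{t-1}+\sin(i\varphi)\,v_t\big),\qquad z_j^*=r_{j-1}-r_j.$$
Then $\|z_j^*\|=\varrho^{j-1}\Delta$. Let $h_j$ be the support function of
$$C_j=\big\{y\in E_{t-1}\oplus E_t:\ \|y\|\le\varrho^{j-1},\ \langle z_j^*,y\rangle\le\tfrac\delta2\|z_j^*\|^2\big\}.$$
Moreau's identity gives
$$\operatorname{prox}_{\alpha h_j}(y)=y-\alpha P_{C_j}(y/\alpha).\tag{7}$$

(iii) *The sweep is $z^*$.* By Lemma 2, $\|r_{j-1}\|^2-\|r_j\|^2=2\delta\|z_j^*\|^2$. Equivalently,
$$\langle z_j^*,\,r_{j-1}-\beta z_j^*\rangle=\tfrac\delta2\|z_j^*\|^2.$$
So $r_{j-1}-\beta z_j^*$ is the projection of $r_{j-1}$ onto the halfspace that defines $C_j$. This halfspace contains $0$, so the projection stays in the ball and equals $P_{C_j}(r_{j-1})$.

If the earlier blocks equal those of $z^*$, then $-(b+Lz)_j=r_{j-1}$. By (3) and (7),
$$z_j=\big(r_{j-1}-P_{C_j}(r_{j-1})\big)/\beta=z_j^*.$$
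Induction gives $\mathcal T(0)=z^*$.

(iv) *An approximation reveals $v_K$.* For an output $\hat z$, let $\hat y$ be the $E_K$-component of $-G\hat z$. For $z^*$ this component is $\Gamma v_K$. Only $m$ blocks contribute to it, and $\|z^*\|\le3\sqrt{mK}/m$. If $\hat z$ is an $\varepsilon$-approximation, then $K\le1/(48\varepsilon)$ and (6) give
$$\|\hat y-\Gamma v_K\|\le3\varepsilon\sqrt K\le\Gamma/2.$$
In that case $\hat y\ne0$ and $\langle\hat y,v_K\rangle\ge\|\hat y\|/3$.

(v) *A round reveals at most one direction.* Call a query $y$ to a block $j$ of layer $t$ *blind* if
$$|\langle v_s,y\rangle|\le\kappa\|y\|\qquad\text{for }s=t-1,t.$$
Let $y'$ be the projection of $y/\alpha$ onto the ball of radius $\varrho^{j-1}$. For a blind query,
$$\langle z_j^*,y'\rangle\le2\kappa\varrho^{j-1}\|z_j^*\|\le\tfrac\delta2\|z_j^*\|^2,$$
because $\Delta\ge1/m$. The answer (7) is then the same as if $C_j$ were the ball.

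Fix the random bits of the algorithm, and consider a modified run. In round $k$, answer queries to layers $t\le k$ truthfully, and answer all other queries as if $C_j$ were the ball. In this run, the queries of round $k$ depend only on $v_0,\dots,v_{k-1}$, and the output is independent of $v_K$.

For fixed $y$ and a uniform unit vector $v\in\mathbb R^d$, the standard spherical cap bound is
$$\Pr\big[|\langle v,y\rangle|>\kappa\|y\|\big]\le2e^{-d\kappa^2/2}.$$
Apply it to at most $2NK$ pairs. With probability at least $24/25$, every query of round $k$ to a layer $t>k$ is blind, for every $k$, and also $|\langle\hat y,v_K\rangle|\le\kappa\|\hat y\|$.

On this event the true and modified runs coincide, by induction on the rounds. By (iv), the output is then not an $\varepsilon$-approximation. Averaging over the random bits yields a fixed instance as claimed. ∎

### 3.2. When h is the Nonnegativity Constraint

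A scalar proximal map can be tabulated on a bounded range in one round, so the hiding argument does not extend to the coordinatewise setting of [1]. We treat that setting by a reduction.

Circuits here have fan-in at most two, and their inputs are constant gates. A construction from a circuit with $S\ge2$ gates is *fast* if uniform Boolean circuits of depth $\operatorname{polylog}S$ and size $2^{\operatorname{polylog}S}$ carry it out.

The next lemma encodes a circuit as a feasibility problem whose Euclidean gap is nearly $1/S$.

**Lemma 3.** *There is a fast construction of a rational matrix $M$ with $\|M\|\le1$, a rational vector $y$, and a positive integer $\Lambda\le S\operatorname{polylog}S$ with the following properties.*

- *If the circuit has value $1$, then $Mx=y$ for some $x\ge0$ with $\|x\|\le1$.*
- *If the circuit has value $0$, then $\|Mx-y\|\ge1/\Lambda$ for all $x\ge0$.*

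*Proof.* The symbols introduced here are local to this proof. Put $T=3S+1$, $\nu=\lceil\log_2S\rceil$, $k=\lceil\log_2(2T)\rceil$ and $J=k\nu$. Let $Q$ be the least power of $4$ with $Q\ge2k\nu^2$, and let $\mathbb F$ be the field with $Q$ elements.

(i) *A register program.* Give each gate a register over $\mathbb F$, with an address in $\{0,1\}^\nu$, and fix $\zeta\in\mathbb F\setminus\{0,1\}$. Three instructions evaluate a gate. The first adds one input to the gate's register, and the second adds $\zeta$ times the other input. The third reads that register, which now determines both inputs, and corrects it to the gate's value. Instructions for missing inputs do nothing. A final instruction reads the output gate.

The states $s^t:\{0,1\}^\nu\to\mathbb F$ therefore satisfy
$$s^1=0,\qquad \sigma_t=s^t(a_t),\qquad s^{t+1}=s^t+\phi_t(\sigma_t).$$
The addresses $a_t$ and the maps $\phi_t$ on $\mathbb F$ are explicit, and $\sigma_T$ is the value of the circuit.

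Split a seed $r\in\mathbb F^J$ into $k$ points of $\mathbb F^\nu$, so that position $j$ belongs to point $i(j)=\lceil j/\nu\rceil$. Let $\Phi_r(s)\in\mathbb F^k$ list the values of the multilinear extension of $s$ at these points. The map $\Phi_r$ is linear.

Let $a^t\in\mathbb F^J$ consist of $k$ copies of $a_t$. For a prefix $r\in\mathbb F^j$, put
$$w^*(t,r)=\Phi_{(r,\,a^t_{j+1},\dots,a^t_J)}(s^t).$$
In particular, $w^*(t,\emptyset)=\sigma_t\mathbf 1$.

(ii) *The equations.* Introduce variables $X(t,\sigma,r,w,g)\ge0$ for $1\le t\le T$, $\sigma,g\in\mathbb F$, $w\in\mathbb F^k$, and prefixes $r$ of length $0,\dots,J$. For $r=\emptyset$ keep only $w=\sigma\mathbf 1$, and for $t=T$ keep only $\sigma=1$. Omitted variables are read as zero.

Write $P(t,\sigma,r,w)=\sum_gX(t,\sigma,r,w,g)$, and impose
$$\sum_\sigma P(t,\sigma,\emptyset,\sigma\mathbf 1)=1,\tag{8}$$
$$P(t,\sigma,(r,\xi),w)=\sum_gX\big(t,\sigma,r,\,w-(\xi-a^t_j)g\,e_{i(j)},\,g\big),\tag{9}$$
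$$\sum_\sigma P(t,\sigma,r,w)=\sum_\sigma P\big(t-1,\sigma,r,\,w-\Phi_r(\phi_{t-1}(\sigma))\big).\tag{10}$$
In (9), $1\le j\le J$, $r\in\mathbb F^{j-1}$ and $\xi\in\mathbb F$. In (10), $r\in\mathbb F^J$, and for $t=1$ the right side is the indicator of $w=0$.

Give weight $Q^{-j}$ to a variable whose prefix has length $j$. Give weights $1$, $Q^{-j}$ and $Q^{-J}$ to (8), (9) and (10), respectively. We use the corresponding weighted Euclidean norms.

Each equation has at most $2Q^2$ variable terms, with coefficients $\pm1$. The equations containing a given variable have total weight at most three times its own. By Cauchy–Schwarz, the linear part of the system has norm at most $\sqrt6\,Q\le3Q$.

(iii) *Value 1.* For each $t$ and $r$, set $X(t,\sigma_t,r,w^*(t,r),g)=1$. Here $g$ is the slope of the multilinear extension in the next seed position, or $g=0$ if $r$ has length $J$. Set all other variables to zero. This solves (8)–(10), and its squared norm is $T(J+1)$.

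(iv) *Value 0.* Let $X\ge0$ be arbitrary. Denote the residual norm of (8) by $\mu_t$, that of (9) for fixed $t,\sigma,j$ by $\mu_{t,\sigma,j}$, and that of (10) for fixed $t$ by $\mu'_t$.

Let $n_{i,j}\le\nu$ count the positions after $j$ that belong to point $i$. For $r\in\mathbb F^j$, define
$$\psi(t,r,w)=\prod_{i:\ w_i\ne w_i^*(t,r)}\frac{n_{i,j}}Q,\qquad Y(t,\sigma,j)=Q^{-j}\sum_{r\in\mathbb F^j}\sum_w\psi(t,r,w)P(t,\sigma,r,w).$$
We have $\sum_w\psi^2\le(1+\nu^2/Q)^k\le4$. We also claim that, for $r\in\mathbb F^{j-1}$ and all $w,g$,
$$\frac1Q\sum_\xi\psi\big(t,(r,\xi),\,w+(\xi-a^t_j)g\,e_{i(j)}\big)\le\psi(t,r,w).\tag{11}$$
Only the factor with $i=i(j)$ can change. If $w_i$ is correct, this factor is $1$ and cannot increase. Otherwise the error in this component is an affine function of $\xi$ that is nonzero at $a^t_j$. It has at most one root, so the average factor is at most $(1+n_{i,j})/Q=n_{i,j-1}/Q$. This proves (11).

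Multiply (9) by $Q^{-j}\psi$ and sum. By (11) and Cauchy–Schwarz,
$$Y(t,\sigma,j)\le Y(t,\sigma,j-1)+2\mu_{t,\sigma,j}.$$
For $\sigma\ne\sigma_t$, we have $\psi(t,\emptyset,\sigma\mathbf 1)=(\nu/Q)^k\le1/(2T)$. Using (8), we get
$$\sum_{\sigma\ne\sigma_t}Y(t,\sigma,J)\le\frac{1+\mu_t}{2T}+2\sum_{\sigma,j}\mu_{t,\sigma,j}.\tag{12}$$

For full seeds, $\psi$ is the indicator of $w=\Phi_r(s^t)$. Put $\pi_t=Y(t,\sigma_t,J)$ and $\pi_0=1$. Average (10) over $r$ at this value of $w$, keeping only $\sigma=\sigma_{t-1}$ on the right when $t>1$. This gives
$$\sum_\sigma Y(t,\sigma,J)\ge\pi_{t-1}-\mu'_t.\tag{13}$$
Since $\sigma_T=0$, the variables in $\pi_T$ are omitted, so $\pi_T=0$. Subtract (12) from (13) and sum over $t$. It follows that the residual norms add up to at least $1/4$. There are at most $2TQJ$ of them, so the whole residual has norm at least $(32TQJ)^{-1/2}$.

(v) *Scaling.* Absorb the square roots of the weights, which are rational, into the variables and equations. Divide the equations by $3Q$, and further divide the right side by $\lceil\sqrt{T(J+1)}\rceil$. This gives $M$ and $y$, with $\Lambda=O(TJQ^{3/2})$. The system has $2^{\operatorname{polylog}S}$ entries, and each is computed from its indices in depth $\operatorname{polylog}S$. ∎

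The next lemma shows that one-sided updates can compute an absolute value with little loss. For $0\le i\le m$, define the rational unit vectors
$$g_i^\pm=(\pm a_i,-\bar a_i),\qquad a_i=\frac{2im}{m^2+i^2},\qquad \bar a_i=\frac{m^2-i^2}{m^2+i^2}.$$

**Lemma 4.** *Let $0<\rho<1$ and $\rho m\ge1$. Start from $w=(\xi,0)$, and apply*
$$z=\rho\max\{0,\langle g,w\rangle\},\qquad w\leftarrow w-zg$$
*for $g=g_1^+,\dots,g_m^+,g_1^-,\dots,g_m^-$. Then every $z$ is at most $2|\xi|/m$. The final second coordinate is $\gamma|\xi|$, where $\gamma$ is independent of $\xi$ and $1-12/(\rho m)\le\gamma\le1$.*

*Proof.* For $\xi>0$, the first $m$ updates keep $w$ in the nonnegative quadrant, so the last $m$ do nothing. For $\xi<0$, the first $m$ do nothing and the last $m$ produce the mirror image. By homogeneity, we may take $\xi=1$.

Let $w_i$ be the point after $i$ updates. Put $c_i=\max\{0,\langle g_i^+,w_{i-1}\rangle\}$ and $c_0=0$. Then
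$$\|w_i\|^2=\|w_{i-1}\|^2-\rho(2-\rho)c_i^2\le1,\qquad \langle g_i^+,w_i\rangle\le(1-\rho)c_i.$$
The second inequality also holds for $i=0$. Since $\|g_i^+-g_{i-1}^+\|\le2/m$, we get $c_i\le(1-\rho)c_{i-1}+2/m$. Hence $c_i\le2/(\rho m)$, which gives the bound on $z$.

As $g_m^+=(1,0)$, the final first coordinate lies in $[0,c_m]$. Therefore
$$1\ge\gamma\ge\gamma^2\ge1-\frac8{\rho m}-\frac4{(\rho m)^2}\ge1-\frac{12}{\rho m}.\qquad∎$$

**Theorem 3.** (Lower Bound for Nonnegative Least Squares) *Fix rational $\omega$ and $\theta$, and let $h$ be the indicator of $x\ge0$. Given a circuit with $S$ gates, a fast construction either finds its value or produces a rational instance of (1) with unit diagonal and*
$$A\succeq\tfrac12I,\qquad p\le S^2\operatorname{polylog}S,\qquad \ell\le S\operatorname{polylog}S.$$
*The value of the circuit can be recovered fast from any $(1/p)$-approximation of $\mathcal T(0)$.*

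*Consequently, suppose that for some $\eta\in(0,1)$, uniform polynomial-size circuits compute $(1/p)$-approximations for this $h$ in depth $(\sqrt p+\ell)^{1-\eta}$ times a polylogarithm of the input length. Then every circuit with $S$ gates can be evaluated in depth $S^{1-\eta}\operatorname{polylog}S$ and size $2^{\operatorname{polylog}S}$.*

*Proof.* (i) *An iteration that decides the circuit.* Take $M,y,\Lambda$ from Lemma 3, and let $V=\{x:Mx=y\}$. Ranks, maximal independent sets of rows, and inverses of rational matrices are computable in polynomial size and polylogarithmic depth [3, 20]. So we can test whether $V$ is empty and otherwise compute $P_V$.

If $V$ is empty or $\|P_V(0)\|>1$, the value is $0$. Otherwise write
$$2P_V(v)-v=Uv+c,$$
where $U$ is rational and orthogonal and $\|c\|\le2$. Put $K=4\Lambda$, $\rho=1/(1+\delta)$ and $m=\lceil24K/\rho\rceil$. The constant in Lemma 4 then satisfies $\gamma^K\ge1/2$. Consider the iteration
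$$v^0=0,\qquad v^t=\gamma\,|Uv^{t-1}+c|,\tag{14}$$
with entrywise absolute values.

Suppose the value is $1$, and let $x^*$ be the solution from Lemma 3. The nonexpansive map $v\mapsto|Uv+c|$ fixes $x^*$. By induction,
$$\|v^t-x^*\|\le\gamma\|v^{t-1}-x^*\|+(1-\gamma)\|x^*\|\le1.$$
Hence $\|v^K\|\le2$.

Suppose the value is $0$. The distance between the polyhedra $V$ and $\{x\ge0\}$ is attained and is at least $1/\Lambda$. The unit vector $q$ from $V$ to the orthant along a closest pair satisfies $q\ge0$ and $\langle q,v\rangle\le-1/\Lambda$ on $V$. Thus, for every $v$,
$$\langle q,|Uv+c|\rangle\ge\langle q,v-2P_V(v)\rangle\ge\langle q,v\rangle+2/\Lambda.$$
It follows that $\|v^K\|\ge2K\gamma^K/\Lambda\ge4$.

(ii) *One sweep performs all of (14).* Let $E_0,\dots,E_K$ be orthogonal copies of the space containing $V$. Use $p=2mK$ blocks $(t,\pm,i)$, with $1\le t\le K$ and $1\le i\le m$. Order them by $t$, then with $+$ before $-$, then by $i$.

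To coordinate $k$ of block $(t,\pm,i)$, assign the column
$$(\pm a_iU^Te_k,\ -\bar a_ie_k)\in E_{t-1}\oplus E_t$$
of a matrix $G$, and the entry $\mp a_ic_k/2$ of $b$. Set $A=(I+G^TG)/2$. The columns within a block are orthonormal, so the diagonal blocks of $A$ are identities. The matrix $L$ has fewer than $4m$ nonzero block diagonals, each of norm at most $1/2$. We may therefore take $\ell=2m$.

During the sweep from $0$, let $r=-Gz$, where coordinates not yet visited are zero. Write $r^{(t)}$ for its component in $E_t$. For each $k$, consider the pair
$$w=\big((Ur^{(t-1)}+c)_k,\ r^{(t)}_k\big).$$
Since $1/(2\beta)=\rho$, formula (3) assigns the value $z=\rho\max\{0,\langle g_i^\pm,w\rangle\}$ to coordinate $k$ of block $(t,\pm,i)$. This replaces $w$ by $w-zg_i^\pm$ and leaves the pairs for other $k$ unchanged.

Also, $r^{(t)}=0$ when layer $t$ begins. By Lemma 4 and induction, $r^{(t)}=v^t$ when layer $t$ ends.

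(iii) *Recovering the value.* By (14), $\|Uv^{t-1}+c\|\le2K$ for $t\le K$. Lemma 4 then bounds the norm of each block of $\mathcal T(0)$ by $4K/m$.

The vector $v^K$ is the combination of the last $2m$ blocks with coefficients $\bar a_i\in[0,1]$. A $(1/p)$-approximation therefore determines $v^K$ with error at most
$$\sqrt{2m}\cdot\frac1p\cdot\frac{4K\sqrt p}m=\frac{4\sqrt K}m<1.$$
Comparing the norm of this estimate with $3$ gives the value of the circuit.

Finally, $\sqrt p+\ell=O(\Lambda)$ and the instance has length $2^{\operatorname{polylog}S}$. This proves the last assertion. ∎

The speed-up in Theorem 3 would go far beyond the classical simulation of size $S$ in depth $O(S/\log S)$ [21]. Ruling it out is an open problem, so this lower bound is conditional.

## 4. Extensions

### 4.1. When h is Nonconvex

MSM is also applied to the $\ell_0$ penalty in [1]. For fixed $\delta$ and bounded $\ell$, Theorem 1 evaluates a convex sweep to accuracy $1/(3n)$ in $O(\log n)$ rounds. A standard circuit simulation shows that convexity matters.

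**Proposition 1.** *For fixed rational $\omega,\theta$ and a suitable multiple $h$ of $\|x\|_0$, computing a $1/(3n)$-approximation of the sweep (3) is P-hard, even when $\frac12I\preceq A\preceq\frac32I$ and $\|L\|\le\frac14$.*

*Proof.* Evaluating topologically ordered NOR circuits with fan-in and fan-out at most two is P-complete [22]. A gate without inputs has value $1$. Let $W$ be the undirected adjacency matrix of such a circuit, and put
$$A=I+W/8,\qquad b=-\beta\mathbf 1,\qquad h(x)=\frac{(\beta-1/16)^2}{2\beta}\|x\|_0.$$
The degree bounds give the stated bounds on $A$ and $L$.

Start from $x=0$. If $s$ predecessors of gate $j$ have value $1$, then $-(b+Lz)_j=\beta-s/8>0$. The hard threshold is $\beta-1/16$. So $z_j=1$ if $s=0$, and $z_j=0$ otherwise. The sweep thus lists the gate values, and rounding the approximation recovers them. ∎

### 4.2. When x is a Matrix

Take the blocks to be the rows of a matrix variable, with $A=\mathbf 1\mathbf 1^T\otimes I$, $\omega=1$ and $\theta=0$. Let $b_j=-r_0$, and let $h_j$ be the support function of a closed convex set $C_j$. By (3) and (7), the sweep from $0$ is $z_j=r_{j-1}-r_j$, where $r_j=P_{C_j}(r_{j-1})$.

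**Corollary 1.** *Let $C_1,\dots,C_p$ be closed convex sets with a common point within distance $1$ of $r_0$, and let $\varepsilon\le1/p$. The point $P_{C_p}\cdots P_{C_1}r_0$ can be found within distance $\varepsilon$ in*
$$O\big(\min\{p,\sqrt{p\ln(1/\varepsilon)}\}\big)$$
*rounds of simultaneous projections. For any bound on the number of projection queries per round, this order is optimal in sufficiently high dimension.*

*Proof.* Each projection decreases the squared distance to the common point by at least $\|z_j\|^2$, so $\|z\|\le1$. Apply Theorem 1 with accuracy $\varepsilon/\sqrt p$, and output $r_0-\sum_j\hat z_j$.

For the lower bound, use the proof of Theorem 2 with $\delta=1$ and $\ell=\max\{p,22\}$. Replace each $C_j$ by the cylinder $\{r:G_j^Tr\in C_j\}$, which contains $0$. The final point is $\Gamma v_K$, and $\Gamma\ge\sqrt\varepsilon\ge2\varepsilon$ when $K\ge1$. Parts (iv) and (v) apply to the $E_K$-component of the output. ∎

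### 4.3. When D is not the Identity

Theorem 1 also covers coordinatewise separable convex $h$ with any diagonal $0\preceq D\preceq I$. Here the blocks are sets of uncoupled coordinates, and
$$\delta=\frac{2\theta+(2-\omega)\min_iD_{ii}}\omega\in(0,3].$$
Put $B'=L+(D+\delta I)/2$. The matrix $B-B'$ is diagonal and positive semidefinite. In (2), we may therefore replace $B$ by $B'$ and add $\frac12z^T(B-B')z$ to $h$. This only rescales the scalar proximal queries. The proofs of Lemma 1 and Theorem 1 then apply to $B'$, with $G_j^TG_j=D_j\preceq I$.

## 5. Conclusions and Future Work

For fixed parameters, a convex MSM sweep with $p$ levels can be evaluated to accuracy $\varepsilon\le1/p$ in $O(\sqrt{p\ln(1/\varepsilon)})$ rounds. The more precise bound $\Xi$ is optimal for high-dimensional blocks given by an oracle. Its exponents in $p$ and $\ell$ are conditionally optimal for nonnegative least squares.

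Two questions remain open. (i) Our hard instances have far more coordinates than levels, and those of Theorem 3 have quasi-polynomially many. They do not decide whether $\sqrt n$ is optimal for dense scalar sweeps. (ii) We do not know whether depth near $\Xi$ can be attained with nearly the work of forward substitution.
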